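# Learning a Lie Group of Domain Transformations from Logarithmically Many Unpaired Domains, for Generic Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based domain generalization trains a predictor to be invariant to a model $G$ that transforms data between domains. Its theory takes $G$ as known, while in practice $G$ is fitted to unpaired samples, which in general do not determine it. We show that a group law generically removes this ambiguity.

Suppose that the domains are the images of one smooth, positive, generic density under an unknown smooth action of a connected Lie group on a compact manifold. We require that no point is fixed by the whole group, and that no nontrivial element fixes an open set pointwise. The learner uses any compact, possibly infinite-dimensional, class of faithful actions of a group of no larger dimension.

With probability $1-Ce^{-cm}$, every model that matches $m$ random domains to accuracy $\epsilon$ recovers the true transformations, on any fixed compact part of the group, to accuracy $C(\epsilon+e^{-cm})$. No pairs, class labels or domain parameters are observed, and the training domains may come from an arbitrarily small open set. The exponential term cannot be improved in general. Finitely many suitably placed domains give exact identification. The constants depend on the instance and the class, and we make no claim of computational efficiency.

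## 1 Introduction

In domain generalization, a predictor is trained on a few domains and judged on its worst unseen one. Generic algorithms for this problem rarely outperform empirical risk minimization [2]. Robey, Pappas and Hassani [1] obtained large gains with a two-stage method, Model-Based Domain Generalization (MBDG). They posit that the data in domain $e$ are $X^e=G(X,e)$. They learn $G$ from unpaired, unlabeled images, and then constrain the predictor to be invariant to it.

Their analysis concerns the second stage and assumes the true $G$. They list the absence of $G$ as a challenge and address it empirically. There is reason to doubt that the first stage can work. A translation map can be composed with any measure-preserving map without changing its output distribution [3, 4, 5], so a model can reproduce every training domain and still impose the wrong invariances. Moreover, a model that is correct on the training domains need not be correct elsewhere.

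In this paper, we prove that the first stage is well posed when the transformations form a Lie group and the density is generic. The group may be noncommutative, the action may be nonlinear, and the density has no parametric form.

**Contributions.** Assume a smooth action on a compact manifold with the fixed-point conditions of Assumption 3.1, and a compact class of faithful actions whose group has at most the true dimension. We prove the following.

- For generic densities, matching $m$ random domains to accuracy $\epsilon$ determines the transformations to accuracy $O(\epsilon+e^{-cm})$ on any fixed compact part of the group, however far from the training domains (Theorem 4.3).
- For generic densities, every open set of domains contains a finite subset that determines the transformations exactly (Theorem 4.4).
- Order $\log(1/\epsilon)$ domains are in general necessary for accuracy $O(\epsilon)$, and genericity cannot be dropped (Proposition 4.5).
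- If the class contains the truth, $O(\log n)$ domains with $n$ unlabeled samples each give error $O(n^{-\beta})$ for any $\beta<1/2$. For compact groups and Lipschitz label probabilities, one labeled domain then determines the worst-case risk of every predictor to that accuracy (Section 5).

## 2 Related work

**Domain generalization.** Dwork, Hu and Shao [6] characterize how many domains are needed to do well on most domains drawn from the training meta-distribution. Without structure, polynomially many domains in $1/\epsilon$ can be necessary [7]. Chen et al. [8] need only logarithmically many in the spurious dimension, in a linear Gaussian model. Worst-case guarantees are available when the transformations are given [9, 10]. Here they must be learned.

**Unpaired translation.** Existing identifiability results use linear maps [11], several matched pairs of distributions [12], a paired anchor with further structure [13], or isometries of a given metric [14]. Closest to our genericity argument is the theorem of Botvinick-Greenhouse and Yang [15] that a diffeomorphism is determined by its images of finitely many generic densities. In our setting each transformation is seen acting on only one density, and almost all transformations are never seen.

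**Identifiable representations.** Multi-domain results typically assume conditionally independent latent components [16, 17]. The closest results on extrapolation treat additive latent shifts, either with observed action variables [18] or with a Gaussian base distribution [19]. Higgins et al. [20] define disentanglement through group actions, and learning such actions has relied on interaction or paired observations [21, 22]. To our knowledge, no earlier result recovers a general nonlinear Lie group action from domain marginals alone.

**Techniques.** Counting generic equations against parameters follows Sauer, Yorke and Casdagli [23], and we use Bulinskaya's lemma [24] for it. Our use of the matrix Chernoff bound [25] follows the Landau–Russell proof [26] of the Alon–Roichman theorem [27], and the analysis of random least squares in [28].

## 3 Domain generalization with an unknown transformation model

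### 3.1 Formal assumptions

The instance space $\mathcal X$ is a known compact connected Riemannian manifold of dimension $d\ge1$, without boundary. Densities, absolute Jacobians $J_S$ and the $L^2$ norm $\|\cdot\|$ refer to its volume.

The base distribution $P$ has a smooth positive density $p$. As in [1], domain $e$ has distribution $P^e=(G_e)_\#P$, where $G_e=G(\cdot,e)$. We write $p^e$ for its density and $ex$ for $G_e(x)$.

**Assumption 3.1 (Group of domains).** The set of all domains is a connected Lie group $K$, of dimension $r\geq1$ and with Lie algebra $\mathfrak k$. The map $G$ is a smooth action, so that $G_e\circ G_{e'}=G_{ee'}$. Every $e\neq1$ has a nowhere dense set of fixed points, and no point is fixed by all of $K$.

The first fixed-point condition is automatic for faithful actions of compact groups and for faithful analytic actions. Examples include changes of pose, where $SO(3)$ acts on $\mathcal C\times SO(3)$ for a content manifold $\mathcal C$, and the connected affine and projective groups acting on $\mathbb{RP}^d$. Each example may be observed through an arbitrary diffeomorphism.

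**Assumption 3.2 (Random training domains).** The domains $e_1,\dots,e_m$ are drawn independently from a distribution $\mu$ on $K$ that dominates a positive multiple of Haar measure on some nonempty open set.

### 3.2 Formulating the learning problem

**Definition 3.3 (Model class).** A model class consists of a connected Lie group $\hat K$, a compact set of codes $\hat E\subseteq\hat K$, and a set $\mathcal M$ of pairs $(\hat G,q)$. Each $\hat G$ is a faithful $C^2$ action of $\hat K$ on $\mathcal X$, and each $q$ is a positive continuous probability density. We require $\mathcal M$ to be compact under local $C^2$ convergence of $\hat G$ and uniform convergence of $q$.

The Arzelà–Ascoli theorem gives two infinite-dimensional examples. In both, $\log q$ has Lipschitz norm at most $R$.

1. *Encoder–decoder models.* Take $\hat G_e=D\circ\tau_e\circ D^{-1}$, where $\tau$ is a fixed faithful smooth action and $D,D^{-1}$ have $C^{2,1}$ norm at most $R$.
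2. *All bounded actions of a compact $\hat K$.* Take the actions of $C^{2,1}$ norm at most $R$ that satisfy $\sup_x\operatorname{dist}(\hat G_ex,x)\ge\operatorname{dist}(e,1)/R$. Every faithful smooth action of $\hat K$ qualifies for some $R$.

Let $q^{\hat e}$ be the pushforward of $q$ by $\hat G_{\hat e}$. We call $(\hat G,q)\in\mathcal M$ an **$\epsilon$-fit** if there are codes $\hat e_i\in\hat E$ with
$$\|q^{\hat e_i}-p^{e_i}\|\le\epsilon\qquad\text{for all }i\le m.$$

The names of the domains are unobserved, so the object to recover is the set of transformations. For $C^1$ diffeomorphisms $S,T$, let
$$\Delta(S,T)^2=\int_{\mathcal X}\operatorname{dist}(Sx,Tx)^2+|\log J_S(x)-\log J_T(x)|^2\,dx .$$

**Problem 3.4.** Given a compact set $E\subseteq K$ of test domains, use unlabeled, unpaired data from the training domains to make the following quantity small:
$$\operatorname{err}(\hat G)=\max\Big\{\sup_{g\in E}\inf_{\hat g\in\hat K}\Delta(G_g,\hat G_{\hat g}),\ \sup_{\hat g\in\hat E}\inf_{g\in K}\Delta(G_g,\hat G_{\hat g})\Big\}.$$

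The first term measures missed transformations and the second measures spurious ones. For compact groups we may take $E=K$ and $\hat E=\hat K$, and then $\operatorname{err}$ is a Hausdorff distance.

### 3.3 Challenges in solving Problem 3.4

- **(C1) Hidden symmetries.** Two different actions may generate the same family of distributions.
- **(C2) Few domains.** A pair of domains imposes one scalar equation on the $d$ components of the map between them. When the domains are random, no second pair constrains the same map.
- **(C3) Unknown group and densities.** The learner has finite samples and does not know $K$.

We treat (C1) and (C2) in Section 4, and (C3) in Section 5. All proofs are in the appendices.

## 4 Recovery guarantees

### 4.1 Addressing (C1) by genericity

Let $\mathbb V$ be the Hilbert space of square-integrable pairs $b=(\xi,\lambda)$, where $\xi$ is a vector field on $\mathcal X$ and $\lambda$ is a function. We think of $\xi$ as a small displacement and of $\lambda$ as its log-Jacobian, but impose no relation between them.

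Each $\zeta\in\mathfrak k$ generates a vector field $\zeta^{\mathcal X}$ and an element $\zeta^\sharp=(\zeta^{\mathcal X},\operatorname{div}\zeta^{\mathcal X})$ of $\mathbb V$. Let $\mathbb V_0$ be the orthogonal complement of these elements, and set
$$T_eb=(d\log p^e)(\xi)+\lambda,\qquad N_e(b)=\min_{\zeta\in\mathfrak k}\|T_e(b+\zeta^\sharp)\| .$$
Thus $N_e(b)$ is the first-order effect of $b$ on domain $e$ that a change of domain cannot explain.

**Definition 4.1 (Rigidity).** The density $p$ is rigid if the following hold.

- **(R1)** The map $e\mapsto P^e$ is injective.
- **(R2)** Any $C^1$ diffeomorphism that carries infinitely many members of $\{P^e\}$ to members of $\{P^e\}$ equals $G_g$ for some $g\in K$.
- **(R3)** For every nonempty relatively compact open $W\subseteq K$, there is $c>0$ such that $\int_WN_e(b)^2\,de\ge c\|b\|^2$ for all $b\in\mathbb V_0$.

The next result gives the precise meaning of "generic" in this paper.

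**Proposition 4.2 (Generic densities are rigid).** Let Assumption 3.1 hold. Let $u$ be a Gaussian field on $\mathcal X$ with smooth paths, whose values and gradients at any finite set of distinct points are jointly nondegenerate. Then $p\propto\exp(u)$ is almost surely rigid.

For example, $u$ may be any smooth function plus an arbitrarily small multiple of a squared-exponential field, restricted from a Euclidean space containing $\mathcal X$.

### 4.2 Addressing (C2) by the group law

**Theorem 4.3 (Recovery from random domains).** Let Assumptions 3.1 and 3.2 hold, and let $p$ be rigid. Fix a compact $E\subseteq K$ and a model class with $\dim\hat K\le\dim K$. There are $c,C>0$, independent of $m$ and $\epsilon$, such that the following holds with probability at least $1-Ce^{-cm}$ over the training domains. For all $\epsilon\ge0$, every $\epsilon$-fit satisfies
$$\boxed{\operatorname{err}(\hat G)\le C\,(\epsilon+e^{-cm}).}$$

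The training domains themselves have spacing of order at least $m^{-1/r}$, so the bound is far below the resolution at which $K$ is sampled.

The proof has three parts.

1. Conditions (R1) and (R2), with compactness, place the learned group near the true one. We can then write it as the graph of a function $A$ from a neighborhood of $1\in K$ to $\mathbb V_0$. The two groups coincide if $A$ is constant.
2. The learned group is closed under composition. As a result, one pair of training domains constrains $A$ along a whole continuum of pairs of arguments.
3. These constraints are bounded quadratic forms in $A$, and by (R3) their expectation is coercive. Hence $m$ samples control a space of dimension exponential in $m$.

For suitably placed domains, the same argument gives exact identification.

**Theorem 4.4 (Exact identification).** Let Assumption 3.1 hold, let $p$ be rigid, and fix a model class with $\dim\hat K\le\dim K$. Every nonempty open $U\subseteq K$ contains a finite training set for which every $0$-fit satisfies
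$$\{\hat G_{\hat g}:\hat g\in\hat K\}=\{G_g:g\in K\}.$$

The training set depends on $p$ and on the class only through the fineness of a net. The learner is not told how it was constructed.

### 4.3 Limits of recovery

Write $\mathbb T=\mathbb R/\mathbb Z$. In parts (a) and (c) below, $E=K=\mathbb T$ acts on $\mathbb T^2$ by $G_e(x_1,x_2)=(x_1,x_2+e)$.

**Proposition 4.5.**

- **(a)** For every smooth positive $p$ on $\mathbb T^2$, there are a model class with $\hat E=\hat K=\mathbb T$ and a constant $C_0$ with the following property. For any $m$ training domains, any integer $B\ge2$ and any $0<\eta\le B^{-3m}$, some $(C_0\eta/B)$-fit has error at least $\eta$.
- **(b)** Under Assumption 3.1, if $m\le d-1$, some smooth conjugate of $G$ reproduces the training domains exactly and has a different set of transformations.
- **(c)** If $p$ depends only on $x_2$, the action $(x_1,x_2)\mapsto(x_1+e,x_2+e)$ reproduces $P^e$ for every $e$.

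Taking $B$ large in (a) shows that a bound $C(\epsilon+\delta_m)$, valid for all fits, forces $\delta_m\ge e^{-O(m)}$. So Theorem 4.3 is optimal in general, up to its constants.

In (c), content and style are independent. The competing action makes $x_1-x_2$ invariant in place of $x_1$, and no number of domains can detect the mistake.

## 5 An algorithm with an end-to-end guarantee

We address (C3) by searching a finite list of model classes in order of dimension.

> **Algorithm 1: Learning the transformation model**
>
> **Input:** unlabeled samples from $m$ domains, classes $\mathcal M_1,\dots,\mathcal M_J$ in nondecreasing order of $\dim\hat K$, and a tolerance $\epsilon$.
>
> 1. Compute a density estimate $\bar p_i$ for each domain.
> 2. For $j=1,\dots,J$, search $\mathcal M_j$ for a model and codes with $\max_i\|q^{\hat e_i}-\bar p_i\|\le\epsilon$.
> 3. Return the first action $\hat G$ found.

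There are finitely many compact connected Lie groups of each dimension. So for compact $K$, the second example of Section 3.2 gives a list that requires only upper bounds on $\dim K$ and $R$.

**Corollary 5.1 (Finite samples).** Let Assumptions 3.1 and 3.2 hold, and let $p$ be rigid. Suppose that one of the classes contains $(G,p)$ and has a code set containing the support of $\mu$. Fix $0<\beta<1/2$ and a sufficiently large constant $C_1$. Run Algorithm 1 on $m=\lceil C_1\log n\rceil$ domains with $n$ samples each, using $\epsilon=n^{-\beta}$ and the series estimator of Appendix B.5. Then $\operatorname{err}(\hat G)\le Cn^{-\beta}$ with probability tending to one.

We now return to prediction. Let $Y$ take finitely many values, let domain $e$ consist of the pairs $(G_eX,Y)$, and let the loss $\ell$ take values in $[0,1]$. The objective of [1] and its learned counterpart are
$$\mathcal R(f)=\sup_{e\in K}\mathbb E\,\ell(f(X^e),Y),\qquad \hat{\mathcal R}(f)=\sup_{\hat g\in\hat K}\mathbb E\,\ell\big(f(\hat G_{\hat g}X^{e_1}),Y\big).$$
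The second involves labels from only one domain.

**Proposition 5.2 (Transfer to domain generalization).** Let Assumption 3.1 hold. Suppose that $E=K$ and $\hat E=\hat K$ are compact, and that $x\mapsto\mathbb P(Y=y\mid X=x)$ is Lipschitz for each $y$. Then every model in the class satisfies the following.

- **(a)** For every measurable $f$, we have $|\mathcal R(f)-\hat{\mathcal R}(f)|\le C\operatorname{err}(\hat G)$.
- **(b)** Let $f$ be $\Lambda$-Lipschitz into a space with metric $\mathsf d$. If $\mathbb E\,\mathsf d(f(X^{e_1}),f(\hat G_{\hat g}X^{e_1}))\le\gamma$ for all $\hat g$, then for all $e\in K$,
$$\mathbb E\,\mathsf d(f(X^{e_1}),f(X^e))\le\gamma+C\Lambda\operatorname{err}(\hat G).$$

Thus, when both results apply, a minimizer of $\hat{\mathcal R}$ over any class of predictors is within $O(n^{-\beta})$ of the best worst-case risk in that class. Likewise, the MBDG constraints for the learned model imply slightly relaxed constraints for the true one.

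## 6 Conclusion

For generic densities on a compact manifold, closure under composition makes a Lie group of domain transformations learnable from unpaired marginals, within any compact class of faithful actions of no larger dimension. Logarithmically many random domains suffice to reach the accuracy of the fit, and that many are in general necessary.

The constants come from compactness and may be very large. The search in Algorithm 1 is nonconvex, and all domains must have full support. We have not shown that a fixed number of *random* domains gives exact identification.

## A Further results: proof of Proposition 4.5

**Part (a).** We hide a deformation at a frequency that all training domains nearly miss. By Dirichlet's theorem, there is an integer $1\le k\le B^m$ such that every $ke_i$ is within $1/B$ of an integer. Set
$$D(x_1,x_2)=(x_1+\eta\sin2\pi kx_2,\ x_2),\qquad \hat G_e=D\circ G_e\circ D^{-1},\qquad q=p .$$
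Since $\eta k^3\le1$, the $C^3$ norms of $D$ and $D^{-1}$ are bounded by an absolute constant. All these models therefore lie in one encoder–decoder class.

The map $\hat G_e$ preserves volume. It differs from $G_e$ only in the first coordinate, by
$$\eta\,[\sin2\pi k(x_2+e)-\sin2\pi kx_2].$$
At $e=\pm e_i$ this is at most $2\pi\eta/B$ in absolute value. So the codes $\hat e_i=e_i$ give a fit with $C_0=2\pi\operatorname{Lip}(p)$. At $e=1/(2k)$ the difference has $L^2$ norm $\sqrt2\,\eta$. No true transformation moves the first coordinate, so the error is at least $\eta$.

**Part (b).** The map $(p^{e_i}/p^{e_1})_{2\le i\le m}$ has constant rank, at most $d-2$, on some open set. Choose coordinates there in which it does not depend on the last two coordinates. Let $w$ be the coordinate density of $P^{e_1}$, and let $\chi\not\equiv0$ be a bump function supported in a small closed ball $O$. The vector field
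$$w^{-1}\big((\partial_d\chi)\,\partial_{d-1}-(\partial_{d-1}\chi)\,\partial_d\big)$$
preserves $P^{e_1}$ and all the ratios. Hence a nontrivial map $D$ of its flow preserves every $P^{e_i}$. The conjugate action $DG_eD^{-1}$, with base distribution $D_\#P$, reproduces the training domains.

The center of $O$ is moved by some $g\in K$. Take $O$ so small that $O$ and $g^{-1}O$ are disjoint and do not cover $\mathcal X$. Then $DG_gD^{-1}$ agrees with $G_g$ on a nonempty open set, and differs from it somewhere in $O$. By Assumption 3.1, it is not a true transformation.

**Part (c).** Both actions preserve volume and carry $p(x_2)$ to $p(x_2-e)$. ∎

## B Omitted proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. Integrals over $K$ use a fixed Haar measure. On compact sets, translations and inversion change this measure by bounded factors.

We lift each diffeomorphism $S$ to $\mathcal X\times\mathbb R$ and attach a function to each domain:
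$$[S](x,t)=(Sx,\ t+\log J_S(x)),\qquad L_e(x,t)=\log p^e(x)+t .$$
Lifting respects composition, and $\Delta(S,T)$ is the $L^2$ distance between $[S](\cdot,0)$ and $[T](\cdot,0)$. The change of variables formula reads
$$L_{ge}\circ[G_g]=L_e. \tag{1}$$
The differences of functions that appear below do not depend on $t$, and we regard them as functions on $\mathcal X$.

If $T_e\zeta^\sharp=0$, the lifted flow of $\zeta$ preserves $L_e$, so the flow preserves $P^e$. Therefore (R1) implies
$$\|T_e\zeta^\sharp\|\ge c|\zeta|\qquad\text{uniformly for }e\text{ in a compact set}. \tag{2}$$
In that case $N_e(b)=\|(I-\Pi_e)T_eb\|$, where $\Pi_e$ is the rank-$r$ orthogonal projection onto $\{T_e\zeta^\sharp:\zeta\in\mathfrak k\}$. Both $T_e$ and $\Pi_e$ are continuous in $e$ in operator norm.

### B.1 Proof of Proposition 4.2

The idea is that a failure of rigidity would solve more independent Gaussian equations than there are unknowns.

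**Lemma B.1 (Bulinskaya; see [24]).** Let $F$ be an $\mathbb R^N$-valued Gaussian field with $C^1$ paths on a manifold of dimension $k<N$. Almost surely, $F$ has no zero at which its covariance matrix is nonsingular.

*Proof.* The nonsingular set is open, so it is a countable union of compact coordinate cubes. On each cube the density of $F$ is uniformly bounded. If $F$ is $\Lambda$-Lipschitz on the cube and vanishes in it, then $|F|\le C\Lambda h$ at one of $O(h^{-k})$ grid points. This has probability $O(h^{N-k})$. Let $h\to0$, and take the union over integers $\Lambda$. ∎

Fix countable dense sets $\mathcal X_0\subset\mathcal X$ and $K_0\subset K$. Given distinct $a_1,\dots,a_k\in K$, call $x_1,\dots,x_N$ *separated* if the $kN$ points $a_j^{-1}x_l$ are distinct. Every nonempty open set contains arbitrarily many separated points of $\mathcal X_0$, because each new point has to avoid only a closed nowhere dense set.

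Up to a normalizing constant, which cancels in every equation below,
$$\log p^e(x)=u(e^{-1}x)+\log J_{G_e^{-1}}(x).$$
Each system below is specified by finitely many elements of $\mathcal X_0$ and $K_0$ and a finite set of indices. There are countably many such systems, so Lemma B.1 applies to all of them at once.

**Step 1: (R1).** If (R1) fails, then $P^g=P$ for some $g\ne1$. Take $r+1$ points of $\mathcal X_0$ that are separated for $\{1,g\}$. The equations $\log p^g(x_l)=\log p(x_l)$ have nonsingular covariance, and the unknown $g$ has dimension $r$. Lemma B.1 excludes this.

**Step 2: (R2).** Let $k=4d+5$. Suppose that $S_\#P^{a_j}=P^{a_j'}$ for $j\le k$, with the $a_j$ distinct. Put $g_j=a_j'a_j^{-1}$, and call $(x,j)$ *bad* if $Sx\ne g_jx$. The set of $x$ with at least $k/2$ bad indices is open.

Suppose that this set is nonempty, and take $N>8kr$ separated points of $\mathcal X_0$ in it. With $x_l'=Sx_l$ and $t_l=\log J_S(x_l)$, we have
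$$\log p^{a_j}(x_l)-\log p^{a_j'}(x'_l)-t_l=0. \tag{3}$$
Regard $(a_j,a'_j,x'_l,t_l)$ as $2kr+(d+1)N$ unknowns. The random part of (3) is $u(a_j^{-1}x_l)-u(a_j'^{-1}x'_l)$.

For each bad pair $(x_l,j)$, join these two distinct arguments of $u$ by an edge. By separation, the resulting graph has at least $Nk/2$ non-isolated vertices. It therefore contains a forest with at least
$$Nk/4=(d+1)N+N/4>(d+1)N+2kr$$
edges. Differences of point evaluations along a forest are linearly independent, so these equations have nonsingular covariance. Lemma B.1 excludes this.

Hence at every $x$ we have $Sx=g_jx$ for a strict majority of the indices. Distinct group elements agree only on a closed nowhere dense set. So on a dense set of points $x$, these indices all carry the same element $g$. At most one element can occupy a majority of the list $g_1,\dots,g_k$, so $g$ does not depend on $x$. By continuity, $S=G_g$.

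**Step 3: The scores span.** We claim that for every $x$ and every nonempty open $W$, the covectors $(d\log p^e(x),1)$ with $e\in W$ span the dual of $T_x\mathcal X\oplus\mathbb R$.

Otherwise they annihilate some $(\xi,\lambda)\ne0$, and necessarily $\xi\neq0$. The stabilizer of $x$ is a proper closed subgroup of the connected group $K$, so it is nowhere dense. We can therefore choose $2d+2$ elements $a_j\in W\cap K_0$ with the points $a_j^{-1}x$ distinct.

The equations $d\log p^{a_j}(x)\xi+\lambda=0$ involve derivatives of $u$ in nonzero directions at distinct points, so their covariance is nonsingular. There are only $2d+1$ unknowns $(x,\xi,\lambda)$. Lemma B.1 excludes this.

**Step 4: The kernel.** We claim that if $N_e(b)=0$ for all $e\in W$, then $b=\zeta^\sharp$ for some $\zeta\in\mathfrak k$.

For each $e\in W$ there is $\zeta_e$ with $T_e(b+\zeta_e^\sharp)=0$. By Step 3, near any point $d+1$ of these equations can be solved for $b$. So $b=(\xi,\lambda)$ has a smooth representative, and the equations hold everywhere.

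Take $k=2d+3$ distinct elements $a_j\in W\cap K_0$, and write $\zeta_j=\zeta_{a_j}$. Now call $(x,j)$ bad if $\xi(x)+\zeta_j^{\mathcal X}(x)\ne0$. If some point has at least $k/2$ bad indices, then so do $N$ separated points of $\mathcal X_0$, for any $N$. The bad pairs give at least $Nk/2$ equations with nonsingular covariance, as in Step 3. The unknowns $b(x_l)$ and $\zeta_j$ have total dimension $(d+1)N+kr$. Lemma B.1 excludes this for $N>2kr$.

For $\zeta\ne0$, the zeros of $\zeta^{\mathcal X}$ are fixed by a nontrivial group element, so they are nowhere dense. The majority argument of Step 2 now gives $\xi=-\zeta_j^{\mathcal X}$ for some $j$. The equation for that $j$ then gives $b=-\zeta_j^\sharp$.

**Step 5: (R3).** We have
$$\int_WN_e(b)^2\,de=\int_W\|T_eb\|^2\,de-\int_W\|\Pi_eT_eb\|^2\,de .$$
By Step 3 and the compactness of $\mathcal X$, the first term on the right is at least $c\|b\|^2$.

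Suppose that the left side tends to zero along unit vectors $b_n\in\mathbb V_0$. Pass to a weakly convergent subsequence, with limit $b\in\mathbb V_0$. Weak lower semicontinuity and continuity in $e$ give $N_e(b)=0$ on $W$. So $b=0$ by Step 4. Each $\Pi_e$ has finite rank, so the last term tends to zero by dominated convergence. This contradicts the lower bound on the first term. ∎

### B.2 The structure of good fits

Fix a nonempty relatively compact open set $U\subseteq K$. Choose a coordinate ball $\Omega$ around $1$ and a nonempty open set $W$ with $\Omega W\subseteq U$.

In this subsection $p$ is rigid and $\dim\hat K\le r$. We consider a sequence of training sets and $\epsilon_n$-fits with $\epsilon_n\to0$, such that the training domains lying in $U$ are $o(1)$-dense in $U$. We usually omit the index $n$. Constants may depend on the subsequence chosen below, but not on $n$.

**Lemma B.2 (Localization).** After passing to a subsequence and identifying $\hat K$ with $K$ by a Lie group isomorphism, $\hat G\to G$ locally in $C^2$. Moreover, the distance between $\hat e_j\hat e_i^{-1}$ and $e_je_i^{-1}$ tends to zero, uniformly over training domains $e_i,e_j\in U$.

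*Proof.* Pass to a subsequence converging to a model $(H,q)\in\mathcal M$. By density and the compactness of $\hat E$, for each $e\in U$ there is $\hat e\in\hat E$ with $q^{\hat e}=p^e$. Here $q^{\hat e}$ refers to the limit model. Let $Z$ be the compact set of $\hat e\in\hat E$ such that $q^{\hat e}=p^e$ for some $e\in\overline U$.

**Step 1: Many codes give true domains.** The derivative of $p^{\exp(t\zeta)e}$ at $t=0$ is $-p^e\,T_e\zeta^\sharp$. By (2), there is a smooth $f:\mathcal X\to\mathbb R^r$ such that $e\mapsto\int fp^e$ has invertible differential at some point of $U$. Hence the $C^1$ map
$$\Phi(\hat e)=\int f(H_{\hat e}x)\,q(x)\,dx$$
sends $Z$ onto a set of positive measure.

Since $\dim\hat K\le r$, Sard's theorem shows that $\dim\hat K=r$ and that the regular points of $\Phi$ in $Z$ have positive measure. So $Z$ contains a compact set $Z_0$ of positive measure on which $\Phi$ is injective. Distinct points of $Z_0$ give distinct true domains.

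**Step 2: The groups agree.** For $\hat g$ near $1$, the set $Z_0\cap\hat g^{-1}Z_0$ has positive measure, by continuity of translation in $L^1$. Thus $H_{\hat g}$ carries infinitely many true domains to true domains. By (R2), it is a true transformation.

A neighborhood of $1$ generates $\hat K$, and both actions are faithful. So $H_{\hat g}=G_{\alpha(\hat g)}$ for an injective homomorphism $\alpha:\hat K\to K$. Its graph is closed, so $\alpha$ is smooth. The dimensions are equal and $K$ is connected, so $\alpha$ is an isomorphism. We use it to identify the two groups.

**Step 3: The codes agree.** Now $H=G$, and hence $q=p^{a}$ for some $a\in K$. Any limit point $(\hat e,e)$ of pairs $(\hat e_i,e_i)$ with $e_i\in U$ satisfies $p^{\hat ea}=p^e$. By (R1), $\hat ea=e$. By compactness, the distance from $\hat e_ia$ to $e_i$ tends to zero uniformly. The element $a$ cancels in $(\hat e_ja)(\hat e_ia)^{-1}$. ∎

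For a function $A:\Omega\to\mathbb V$ and a ball $\Omega_0\subseteq\Omega$ around $1$, define
$$\operatorname{osc}_{\Omega_0}(A)^2=\min_{b\in\mathbb V}\int_{\Omega_0}\|A(s)-b\|^2\,ds .$$

**Lemma B.3 (The learned group as a graph).** Along the subsequence of Lemma B.2, there are functions $A=A_n:\Omega\to\mathbb V_0$, tending to zero in $C^1(\Omega\times\mathcal X)$, with the following properties.

- **(a)** Let $e_i,e_j$ be training domains, and let $e\in W$ be such that $s_i=e_ie^{-1}$ and $s_j=e_je^{-1}$ lie in $\Omega$. Then, uniformly in these choices, $b=A(s_j)-A(s_i)$ satisfies
$$N_e(b)\le o(1)\|b\|+C\epsilon_n .$$
- **(b)** For each fixed $\Omega_0$ and all large $n$, we have $\operatorname{err}(\hat G)\le C\operatorname{osc}_{\Omega_0}(A)$. If $A$ is constant on $\Omega_0$, the two sets of transformations are equal.

*Proof.* **Step 1: Construction.** For $b=(\xi,\lambda)$, write
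$$I_b(x,t)=(\operatorname{Exp}_x\xi(x),\ t+\lambda(x)),$$
where $\operatorname{Exp}$ is the Riemannian exponential. Let $\Omega'$ be a ball slightly larger than $\Omega$.

For $s\in\Omega'$, small $\zeta\in\mathfrak k$ and large $n$, the map $G_s^{-1}\hat G_{s\exp\zeta}$ is near the identity. Its lift therefore equals $I_b$ for a unique small $b=b_n(s,\zeta)$. By Lemma B.2, $b_n$ converges in $C^1$, jointly in $(s,\zeta,x)$. The limit does not depend on $s$ and has the form $\zeta^\sharp+O(|\zeta|^2)$.

The condition $b_n(s,\zeta)\in\mathbb V_0$ consists of $r$ equations. In the limit, they are solved by $\zeta=0$ and have an invertible derivative in $\zeta$ there. The implicit function theorem gives solutions $\zeta_n(s)$ that tend to zero in $C^1$. Put $\theta(s)=s\exp\zeta_n(s)$ and $A(s)=b_n(s,\zeta_n(s))$. Then
$$[\hat G_{\theta(s)}]=[G_s]\circ I_{A(s)}. \tag{4}$$
We have $\theta\to\mathrm{id}$ and $A\to0$ in $C^1$. For large $n$, the map $\theta$ is a diffeomorphism onto a set that contains a fixed neighborhood of $\overline\Omega$.

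**Step 2: Part (a).** Both $e_i$ and $e_j$ lie in $\Omega W\subseteq U$. The relevant densities are uniformly bounded below, so the fitted log-densities are within $C\epsilon_n$ of the true ones in $L^2$. The element $\hat g=\hat e_j\hat e_i^{-1}$ carries $q^{\hat e_i}$ exactly to $q^{\hat e_j}$. Therefore
$$\|L_{e_j}\circ[\hat G_{\hat g}]-L_{e_i}\|\le C\epsilon_n. \tag{5}$$

By Lemma B.2, $\hat g\theta(s_i)$ is within $o(1)$ of $s_j$. So $\hat g\theta(s_i)=\theta(s')$ for some $s'=s_j\exp\zeta$ with $|\zeta|=o(1)$. Compose (5) on the right with $[\hat G_{\theta(s_i)}]$, which changes the norm by a bounded factor. The group law for $\hat G$, together with (4) and (1), gives
$$\big\|L_e\circ[G_{\exp\zeta}]\circ I_{A(s')}-L_e\circ I_{A(s_i)}\big\|\le C\epsilon_n .$$

At each $x$, the expression inside the norm is a difference of two values of one smooth function of $\zeta$ and a vector in $T_x\mathcal X\oplus\mathbb R$. All arguments are uniformly $o(1)$. By the mean value theorem, the expression equals
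$$T_e\big(\zeta^\sharp+A(s')-A(s_i)\big)+o(1)\big(|\zeta|+|A(s')-A(s_i)|\big)$$
pointwise. Since $A\to0$ in $C^1$, we also have $|A(s')-A(s_j)|\le o(1)|\zeta|$ pointwise. Hence
$$\|T_e(\zeta^\sharp+b)\|\le o(1)(|\zeta|+\|b\|)+C\epsilon_n. \tag{6}$$
By (2) and the boundedness of $T_e$, inequality (6) implies $|\zeta|\le C(\|b\|+\epsilon_n)$. Substituting this back into (6) proves (a).

**Step 3: Part (b).** For all $s,s'\in\Omega$,
$$\Delta\big(\hat G_{\theta(s')\theta(s)^{-1}},\,G_{s's^{-1}}\big)\le C\|A(s')-A(s)\|. \tag{7}$$
To see this, compose both lifts on the right with $[\hat G_{\theta(s)}]$. By (4), they become $[G_{s'}]\circ I_{A(s')}$ and $[G_{s'}]\circ I_{A(s)}$.

Choose a ball $\Omega_1$ around $1$ with $\overline\Omega_1\overline\Omega_1\subset\Omega_0$. Given $g\in\Omega_1$, set $s'=gs$. Alternatively, given $\hat g\in\Omega_1$, set $s'=\theta^{-1}(\hat g\theta(s))$. In either case, for large $n$, the map $s\mapsto s'$ embeds $\Omega_1$ in $\Omega_0$ with Jacobian bounded below. Thus
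$$\int_{\Omega_1}\|A(s')-A(s)\|^2\,ds\le C\operatorname{osc}_{\Omega_0}(A)^2 .$$
Apply (7) at an $s$ where the integrand is at most its average. This shows that every transformation of either action indexed by $\Omega_1$ is within $C\operatorname{osc}_{\Omega_0}(A)$ of a transformation of the other action, indexed by a fixed compact set.

Finally, for maps whose $C^2$ norms and those of their inverses are bounded,
$$\Delta(ST,S'T')\le C\big(\Delta(S,S')+\Delta(T,T')\big).$$
Every element of $K$ is a product of elements of $\Omega_1$, and the number of factors is bounded on compact sets. Both claims in (b) follow. ∎

### B.3 Proof of Theorem 4.3

The idea is to treat the constraints of Lemma B.3(a) as independent random quadratic forms. Take $U$ inside the open set of Assumption 3.2. We may assume $m\ge2$. For $a,a'\in K$, define
$$Q_{a,a'}(A)=\int_W\mathbf 1\{ae^{-1},a'e^{-1}\in\Omega\}\ N_e\big(A(a'e^{-1})-A(ae^{-1})\big)^2\,de .$$
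Put $Q_j=Q_{e_{2j-1},e_{2j}}$ for $j\le m'=\lfloor m/2\rfloor$. These forms are independent, and they do not depend on the fitted model.

**Step 1: Bounds on one form.** The form $Q_j$ vanishes unless both domains lie in $U$, and it is unchanged when a constant is added to $A$. Since $N_e(b)\le C\|b\|$, changing variables gives
$$Q_j(A)\le B\operatorname{osc}_\Omega(A)^2 \tag{8}$$
for a constant $B$.

Now let $A$ take values in $\mathbb V_0$. For $e\in W$, the set $\Omega e$ lies in $U$, where $\mu$ dominates a multiple of Haar measure. By Fubini's theorem and (R3),
$$\mathbb E\,Q_j(A)\ge c\int_\Omega\int_\Omega\int_WN_e(A(s')-A(s))^2\,de\,ds\,ds'\ge2\kappa\operatorname{osc}_\Omega(A)^2 \tag{9}$$
for some $\kappa>0$.

**Step 2: A sampling inequality.** Let $\mathcal H$ be the space of mean-zero functions in $L^2(\Omega;\mathbb V_0)$. Its norm is $\operatorname{osc}_\Omega$.

Fix $0<h<1$. Use piecewise constant functions on a grid of mesh $ch$, in finitely many charts. This gives a space of dimension at most $Ch^{-(r+d)}$ that approximates, within $h$ in $L^2$, every $A$ whose $C^1(\Omega\times\mathcal X)$ norm is at most one. Let $\mathcal H_h$ be the orthogonal projection of this space to $\mathcal H$. If such an $A$ takes values in $\mathbb V_0$, then $A$ minus its mean is within $h$ of $\mathcal H_h$.

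The matrix Chernoff bound [25, Theorem 1.1] gives the following. Consider independent positive semidefinite $D\times D$ matrices of norm at most $B$, whose expected sum has least eigenvalue at least $\nu$. Their sum has least eigenvalue at least $\nu/2$, except with probability at most $D\exp(-\nu/(8B))$.

By (8) and (9), we therefore have $\frac1{m'}\sum_jQ_j\ge\kappa\operatorname{osc}_\Omega^2$ on $\mathcal H_h$, except with probability at most
$$Ch^{-(r+d)}\exp\big(-\kappa m'/(4B)\big).$$
For $h=\exp(-c_1m)$ with $c_1$ small, this is at most $Ce^{-cm}$.

The square root of $\frac1{m'}\sum_jQ_j$ is a seminorm, bounded by (8). On the good event, the triangle inequality therefore gives
$$\operatorname{osc}_\Omega(A)\le C_2\Big(\max_jQ_j(A)^{1/2}+h\Big) \tag{10}$$
for every $A:\Omega\to\mathbb V_0$ of $C^1$ norm at most one. The constant $C_2$ depends only on $\kappa$ and $B$.

**Step 3: A deterministic claim.** We claim that there are $\rho,C_3>0$ with the following property. If the training domains in $U$ are $\rho$-dense in $U$, and (10) holds for some $h>0$, then every $\epsilon$-fit has error at most $C_3(\epsilon+h)$.

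Otherwise there is a sequence of counterexamples with $\rho=1/n$ and
$$\operatorname{err}>n(\epsilon_n+h_n).$$
The error is bounded on the compact class $\mathcal M$, so $\epsilon_n\to0$ and Lemmas B.2 and B.3 apply. Square the inequality of Lemma B.3(a) and integrate over $e$, changing variables as in (8). This gives
$$\max_jQ_j(A)^{1/2}\le o(1)\operatorname{osc}_\Omega(A)+C\epsilon_n .$$
For large $n$, the $C^1$ norm of $A$ is at most one, so (10) yields $\operatorname{osc}_\Omega(A)\le C(\epsilon_n+h_n)$. Lemma B.3(b) then gives $\operatorname{err}\le C(\epsilon_n+h_n)$, a contradiction.

**Step 4: Conclusion.** Cover $U$ by finitely many nonempty open subsets of diameter at most $\rho$. Each has positive $\mu$-measure, so all of them contain a training domain with probability at least $1-Ce^{-cm}$. Intersect this event with that of Step 2, and apply Step 3. ∎

### B.4 Proof of Theorem 4.4

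The idea is to make many pairs of domains differ by the same group element. Shrink $U$ so that it is relatively compact, and choose $\Omega$ and $W$ as in Appendix B.2. Choose a basis $\zeta_1,\dots,\zeta_r$ of $\mathfrak k$ and a ball $\Omega_0$ around $1$ such that $\exp(t\zeta_k)\Omega_0\subseteq\Omega$ for all $k$ and all $|t|\le3$. Let
$$\Sigma=\{1\}\cup\{\exp\zeta_k,\ \exp(\sqrt2\,\zeta_k):k\le r\}.$$
Let $\mathcal N_n\subset U$ be a finite $(1/n)$-net of $U$. We claim that the training set $U\cap\Sigma\mathcal N_n$ works for some $n$.

Otherwise there is a sequence of $0$-fits, each with the wrong set of transformations. Lemmas B.2 and B.3 apply to this sequence.

**Step 1: Periodicity.** Let $g\in\Sigma$ and $s,gs\in\Omega$, and put $b=A(gs)-A(s)$. For each $a\in\mathcal N_n\cap sW$, both $a$ and $ga$ are training domains. Lemma B.3(a), applied with $e=s^{-1}a$, gives $N_e(b)\le o(1)\|b\|$.

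These points $e$ become dense in $W$, uniformly in $s$. Norm continuity extends the bound to all $e\in W$. By (R3), we get $c\|b\|^2\le o(1)\|b\|^2$. So for all large $n$,
$$A(gs)=A(s)\qquad\text{whenever }g\in\Sigma\text{ and }s,gs\in\Omega .$$

**Step 2: Constancy.** Fix $s\in\Omega_0$ and $k\le r$. On $[0,1+\sqrt2)$, the continuous function $t\mapsto A(\exp(t\zeta_k)s)$ is invariant under $t\mapsto t+1$ modulo $1+\sqrt2$, because this map either adds $1$ or subtracts $\sqrt2$. This rotation has dense orbits, so the function is constant.

Hence the differential of $A$ vanishes on $\Omega_0$, and $A$ is constant there. By Lemma B.3(b), the two sets of transformations agree, a contradiction. ∎

### B.5 Proof of Corollary 5.1

Put $\sigma=1/2-\beta$. Let $\bar p_i$ be the projection of the $i$th empirical measure onto the first $k=\lceil n^\sigma\rceil$ Laplace eigenfunctions of $\mathcal X$.

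The support of $\mu$ is compact, so the densities $p^{e_i}$ are uniformly bounded in every Sobolev norm. The variance of $\bar p_i$ is at most $Ck/n$. By Weyl's law, its squared bias is $O(k^{-2s/d})$ for every $s$. Hence
$$\mathbb E\|\bar p_i-p^{e_i}\|^2\le Cn^{\sigma-1}.$$
By Markov's inequality, all $m$ estimates are accurate to $n^{-\beta}$, except with probability at most $Cmn^{-\sigma}$, which tends to zero.

On this event the true model passes the test. The algorithm therefore returns a $2n^{-\beta}$-fit from a class with $\dim\hat K\le r$. Apply Theorem 4.3 to each of the finitely many such classes, with $C_1$ large enough that $e^{-cm}\le n^{-\beta}$. ∎

### B.6 Proof of Proposition 5.2

Let $\pi(x,y)$ be the joint density of $(X^{e_1},Y)$. It is Lipschitz in $x$, uniformly in $e_1\in K$. For a diffeomorphism $S$, the pair $(SX^{e_1},Y)$ has density $\pi(S^{-1}x,y)J_{S^{-1}}(x)$.

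All Jacobians involved are uniformly bounded, by compactness. So if $S$ is a true transformation and $T$ is a learned one, the laws of $(SX^{e_1},Y)$ and $(TX^{e_1},Y)$ are within $C\Delta(S^{-1},T^{-1})$ in total variation.

Both sets of transformations are closed under inversion. Hence the two families of laws are within Hausdorff distance $C\operatorname{err}(\hat G)$. The true family consists of all the domains, and the loss lies in $[0,1]$. This proves (a).

For (b), let $g=ee_1^{-1}$, so that $X^e=G_gX^{e_1}$. Choose $\hat g$ with $\Delta(G_g,\hat G_{\hat g})\le\operatorname{err}(\hat G)$. The density of $X^{e_1}$ is bounded, so
$$\mathbb E\,\mathsf d\big(f(X^e),f(\hat G_{\hat g}X^{e_1})\big)\le C\Lambda\operatorname{err}(\hat G).$$
The triangle inequality completes the proof. ∎
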